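\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\T}{\mathcal{T}}

\title{A short proof of the limiting conditional arrival rates for two exponential servers under generalized join the shortest queue routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider two exponential servers with rates $1$ and $s \in \Nat$, Poisson arrivals, load $\rho < 1$ and \textit{generalized join the shortest queue} (GJSQ) routing. Selen, Adan and Kapodistria showed that the arrival rate to server 1, given that it holds $n$ jobs, tends to $\rho^{1+s}$, and that the corresponding rate for server 2 approaches an explicit pattern of period $s$. Their proof rests on an infinite series for the whole equilibrium distribution, obtained by the compensation approach. We prove the same theorem, including the explicit formula, without solving for that distribution. The queue length process can leave certain rectangles only through a corner, and a monotone coupling shows that the excursion from this corner converges as the rectangle grows. This gives both limits. A linear recurrence in one variable then gives the formula.
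\end{abstract}

\section{Introduction}

\subsection{Motivation}

A dispatcher that knows the queue lengths and the speeds of its servers can send each job to the server where the queue length, counting the new job and divided by the speed, is smallest. This is GJSQ routing. It makes the queues dependent, but the equilibrium distribution of a single queue with exponential job sizes is still determined by its \textit{conditional arrival rates}: the rates at which it receives jobs, given its own length. These rates are the input of the single queue approximation for server farms of Gupta et al.~\cite{Gupta}.

For two exponential servers with rates $1$ and $s \in \Nat$, Selen, Adan and Kapodistria \cite[Theorem~4.3]{SAK} determined the limits of the conditional arrival rates at large queue lengths. The purpose of this paper is to derive their theorem directly from the dynamics of the system.

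\subsection{Related work}

The proof in \cite{SAK} starts from the work of Selen, Adan, Kapodistria and van Leeuwaarden \cite{SED}, who extend the compensation approach \cite{AWZ90} to this model. They write the equilibrium distribution as a series of product forms indexed by an $(s+1)$-fold tree. This takes an initial solution, two kinds of compensation step and a proof that the series converges. In \cite{SAK} the series is summed over one coordinate and the limit is taken term by term. We know of no other proof for general $s$.

Much more is known for the ordinary shortest queue policy, which is GJSQ when $s = 1$. Geometric tail asymptotics go back to Kingman \cite{Kingman}, who used meromorphic continuation of generating functions. Dester, Fricker and Tibi \cite{DFT} give a more elementary treatment of these functions. Foley and McDonald \cite{FM} use Markov additive processes, and \cite{TFM,KSM} use quasi-birth-and-death processes with infinitely many phases. The latter method combines a general limit theorem with an exponential moment bound on the unknown boundary probabilities. It gives asymptotics at a fixed difference between the queues, so that marginal distributions need a further argument; see \cite[Sections~2 and~3]{KSM}.

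Several of our ingredients come from this literature. Under the shortest queue policy the longer queue can grow only from a tie. This is pointed out in \cite{DFT}, and it underlies the matrix-geometric analysis of a model with jockeying in \cite{AWZ93}; see also \cite{RL}. The value $\rho^{1+s}$ is found in \cite[Lemma~5.2]{SED}, for a modified model, by balancing the flow in the total number of jobs, and we use the same balance. The product forms in the final formula are those of the initial solution in \cite{SED}. The weights in our uniqueness argument come from the harmonic function $\rho^{-x-y}$ used in \cite{FM,KSM}. Coupling by common clocks is a standard technique \cite{Lindvall}.

\subsection{Contributions}

The theorem is that of \cite{SAK}; our contribution is the proof. For $s \in \Nat$ and $\rho < 1$ it runs as follows.
\begin{enumerate}
\item Outside a rectangle, the equilibrium distribution is proportional to the occupation measure of one excursion. Under a coupling, the excursion from a larger rectangle lasts no longer than that from a smaller one. By dominated convergence the occupation measures converge in $\ell^1$. This step replaces the compensation series, and it needs no estimate beyond a finite mean hitting time.
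\item Convergence in $\ell^1$ allows us to sum over diagonals, columns and rows. Diagonals give the value $\rho^{1+s}$, columns give the limit for server 1, and rows give the periodic limit for server 2.
\item The limiting measure solves a scalar recurrence, from which we read off the formula of \cite{SAK}. We also prove that the roots and coefficients in that formula are well defined.
\end{enumerate}
We use only textbook facts: Foster's criterion and the ergodic theorem for Markov processes \cite{Asmussen}, Rouch\'e's theorem, and the solution of linear recurrences with constant coefficients. No result of \cite{SAK} or \cite{SED} is assumed.

\subsection{Outline}

Section~\ref{sec:model} describes the model and Section~\ref{sec:excursions} contains the coupling argument. The theorem is stated in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:definitions} lists the constants and Appendix~\ref{app:proof} completes the proof. Appendix~\ref{app:tails}, which the theorem does not need, derives exact geometric tails.

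\section{Model description}
\label{sec:model}

\subsection{Servers and routing policy}

Two processor sharing servers work at rates $s_1 = 1$ and $s_2 = s \in \Nat$. Job sizes are independent and exponential with mean 1, so a nonempty server $i$ completes jobs at rate $s_i$. Arrivals form a Poisson process of rate $\la > 0$. We write
\begin{equation}
\rho := \frac{\la}{1+s}, \qquad \al := \rho^{1+s}, \qquad \La := \la + 1 + s = (1+s)(1+\rho),
\end{equation}
and assume $\rho < 1$ throughout.

If the servers hold $x$ and $y$ jobs, their \textit{indices} are $x+1$ and $(y+1)/s$. An arrival joins the server with the smaller index, and a fair coin decides ties. Thus it joins server 1 with probability $a(y - sx)$, where
\begin{equation}
a(d) := \begin{cases} 0, & d < s-1, \\ 1/2, & d = s-1, \\ 1, & d > s-1. \end{cases}
\end{equation}
This rule makes sense on all of $\Int^2$ and is invariant under translation by $v := (1,s)$.

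The numbers of jobs form a Markov process $Q$ on $\Nat_0^2$. It is irreducible, since a run of arrivals makes both coordinates arbitrarily large and departures then lead to any smaller state. The smaller index is at most the weighted average $(x+y+2)/(1+s)$ of the two. Hence the drift of $(x+1)^2 + (y+1)^2/s$ is at most
\[
2\rho(x+y+2) + \la - 2(x+y),
\]
which is below $-1$ outside a finite set. By Foster's criterion $Q$ is positive recurrent. Let $\pi$ be its equilibrium distribution, extended by zero to $\Int^2$, and let $\pi_1$ and $\pi_2$ be the marginals.

\subsection{Arrival rates}

\begin{definition}
Let $T_{i,n}(t)$ be the time in $[0,t]$ during which server $i$ holds $n$ jobs, and let $N_{i,n}(t)$ count the jobs that join server $i$ during this time. The \textit{conditional arrival rate} is $\la_i(n) := \lim_{t \to \infty} N_{i,n}(t)/T_{i,n}(t)$.
\end{definition}

The jumps of a queue from $n$ to $n+1$ alternate with those from $n+1$ to $n$. By the ergodic theorem,
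\begin{equation}
\la_i(n) = s_i \frac{\pi_i(n+1)}{\pi_i(n)}. \label{eq:ratio}
\end{equation}

\section{Excursions from a rectangle}
\label{sec:excursions}

\subsection{A single exit}

For $n \ge 1$ we move the origin to $nv$. The process $Q - nv$ has the same routing rule as $Q$, and its servers idle at $x = -n$ and $y = -sn$. The rectangle $\{Q_1 < n,\ Q_2 < sn\}$ corresponds to
\[
B := \{(x,y) \in \Int^2 : x < 0,\ y < 0\}.
\]
The shifted process can leave $B$ only from the corner $(-1,-1)$. Indeed, if one coordinate is $-1$ and the other is smaller, then the former has index zero and the latter has a negative index, so an arrival increases the latter. At the corner the indices are tied.

Let $Z_n$ have the dynamics of $Q - nv$ and start in $(0,-1)$ or $(-1,0)$, each with probability $1/2$. Let $Z_\infty$ start in the same way and move on $\Int^2$ with servers that never idle. For $1 \le n \le \infty$, let $\tau_n$ be the hitting time of $B$ by $Z_n$, and put
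\[
g_n(z) := \E \int_0^{\tau_n} \ind{Z_n(t) = z} \, dt, \qquad g := g_\infty.
\]
We have $g(z) > 0$ for every $z \notin B$: a run of arrivals followed by suitable departures reaches $z$ without entering $B$.

The process $Q - nv$ leaves $B$ at the long-run rate $c_n := \la \pi(n-1,sn-1) > 0$. Its successive excursions outside $B$ are independent copies of $(Z_n(t))_{t < \tau_n}$. The law of large numbers therefore gives
\begin{equation}
\pi(nv + z) = c_n g_n(z), \qquad z \notin B. \label{eq:cycle}
\end{equation}

\subsection{The limiting excursion}

\begin{proposition}\label{prop:convergence}
The function $g$ is summable, and $\sum_z |g_n(z) - g(z)| \to 0$ as $n \to \infty$.
\end{proposition}

\begin{proof}
Give all the processes $Z_n$ the same initial state, the same arrival times and coins, and the same service clocks, which are Poisson processes of rates $1$ and $s$. We claim that, coordinatewise,
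\begin{equation}
Z_n(t) \le Z_m(t), \qquad t \ge 0, \quad 1 \le m \le n \le \infty. \label{eq:order}
\end{equation}
The first service clock maps $x$ to $\max(x-1,-n)$ and the second maps $y$ to $\max(y-1,-sn)$. Both preserve the order. An arrival could destroy it only by joining server $i$ in the lower process and the other server in the upper process, while the $i$-th coordinates are equal. This cannot happen: server $i$ then has the same index in both processes, the competing index is at least as large in the upper one, and the coin is the same. This proves \eqref{eq:order}.

Every state below a state of $B$ lies in $B$, so $\tau_n \le \tau_1$ for all $n \le \infty$. Positive recurrence gives $\E[\tau_1] < \infty$, and hence $g$ is summable. Let $K$ be the number of arrivals and service clock rings in $[0,\tau_1]$, which is finite almost surely. If $K < n$, then both coordinates of $Z_\infty$ are at least $-n$ on $[0,\tau_1]$. In that case $Z_n = Z_\infty$ on this interval and $\tau_n = \tau_\infty$. Consequently
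\[
\sum_z |g_n(z) - g(z)| \le 2\, \E\bigl[\tau_1 \ind{K \ge n}\bigr] \to 0
\]
by dominated convergence.
\end{proof}

\begin{proposition}\label{prop:scaling}
For all $z \notin B$ we have $g(z+v) = \al g(z)$.
\end{proposition}

\begin{proof}
By \eqref{eq:cycle}, $c_n g_n(z+v) = c_{n+1} g_{n+1}(z)$. Letting $n \to \infty$ shows that $g(z+v)/g(z)$ equals $\gamma := \lim_n c_{n+1}/c_n$, whatever the choice of $z \notin B$.

For $k \ge 0$, let $G_n(k)$ and $G(k)$ be the sums of $g_n$ and $g$ over the diagonal $x + y = k$, which does not meet $B$. In equilibrium the flows between adjacent diagonals balance. By \eqref{eq:cycle} this reads
\begin{equation}
\rho\, G_n(k) = G_n(k+1) - e_n(k), \label{eq:cut}
\end{equation}
where the term
\[
e_n(k) := \frac{g_n(-n,n+k+1) + s\, g_n(sn+k+1,-sn)}{1+s}
\]
accounts for the two states with an idle server. These states move off to infinity, so $e_n(k) \to 0$ by Proposition~\ref{prop:convergence}. Hence $G(k+1) = \rho G(k)$. Translation by $v$ maps diagonal $0$ onto diagonal $1+s$, so $\gamma G(0) = G(1+s) = \al G(0)$, and $\gamma = \al$.
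\end{proof}

\section{Limiting conditional arrival rates}
\label{sec:rates}

We can now state the result of \cite[Theorem~4.3]{SAK}.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with $s \in \Nat$ and $0 < \rho < 1$,
\begin{align}
\lim_{n \to \infty} \la_1(n) &= \rho^{1+s}, \label{eq:limit1} \\
\lim_{n \to \infty} \la_2(sn+r) &= \begin{cases}
s \dfrac{A(r+1)}{A(r)}, & r = 0,1,\ldots,s-2, \\[2ex]
s \rho^{1+s} \dfrac{A(0)}{A(s-1)}, & r = s-1,
\end{cases} \label{eq:limit2}
\end{align}
where
\begin{equation}
A(r) = \sum_{i=1}^s \eta_i \frac{\be_i}{\al - \be_i}\, i_+(\al,\be_i,r) + h(r) + \frac{\be_{s+1}}{1 - \be_{s+1}}\, i_-(\al,\be_{s+1},r). \label{eq:A}
\end{equation}
The quantities in \eqref{eq:A}, specified in Appendix~\ref{app:definitions}, are well defined, and $A(r) > 0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix~\ref{app:proof}.
\end{proof}

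The proof in \cite{SAK} passes through exact geometric asymptotics of the marginals. Ours does not need them, but the same coupling supplies them.

\begin{proposition}\label{prop:tails}
Under the assumptions of Theorem~\ref{thm:main} there are constants $C_1, C_2 \in (0,\infty)$ such that $\al^{-n} \pi_1(n) \to C_1$ and $\al^{-n} \pi_2(sn+r) \to C_2 A(r)$ for $r = 0,1,\ldots,s-1$.
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app:tails}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two exponential servers with rates $1$ and $s \in \Nat$ and load below one, the existence of the limiting conditional arrival rates follows from three properties of GJSQ routing. The rule is invariant under translation by $(1,s)$, it preserves the coordinatewise order, and it lets the process leave the rectangles of Section~\ref{sec:excursions} only through a corner. The first property explains the period: one translation adds one job to server 1 and $s$ jobs to server 2. We have not addressed general job-size distributions, for which the evidence in \cite{SAK} comes from simulation.

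\appendix

\section{The constants in Theorem~\ref{thm:main}}
\label{app:definitions}

These are the definitions of \cite[Appendix~A]{SAK}, written in terms of $\la$ and $\La$. Put
\[
\omega(\be) := \frac{\al\be\La - \be^2\la - \al^2}{\al\be s}, \qquad
\psi_\pm(\be) := \frac{\La - \be \pm \sqrt{(\La - \be)^2 - 4s\la}}{2s},
\]
and $\Psi(\al,\be,\psi) := \la\psi^{-1}(\be\psi^s/\al - 1)$. For $r = 0,1,\ldots,s-1$, with $\psi_\pm = \psi_\pm(\be)$, let
\begin{equation}
i_+(\al,\be,r) := \omega(\be)^r, \qquad
i_-(\al,\be,r) := \frac{\Psi(\al,\be,\psi_-)\psi_+^r - \Psi(\al,\be,\psi_+)\psi_-^r}{\Psi(\al,\be,\psi_-) - \Psi(\al,\be,\psi_+)}.
\end{equation}
We write $\mathbf{i}_\pm(\al,\be)$ for the column vectors with these entries. In the disc $|\be| < \al$, the numbers $\be_1,\ldots,\be_s$ are the roots of
\begin{equation}
(\al\be\La - \be^2\la - \al^2)^s - \be(\al\be s)^s = 0, \label{eq:betaplus}
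\end{equation}
and $\be_{s+1}$ is the root of
\begin{equation}
\al^2 s^s + \be^2\la^s - \al\be s^s\bigl(\psi_+(\be)^s + \psi_-(\be)^s\bigr) = 0. \label{eq:betaminus}
\end{equation}

Matrices are of size $s \times s$ and indexed from $0$. The identity is $I$, the only nonzero entry of $M^{(j,k)}$ is a one at $(j,k)$, and $L$ has ones at the positions $(j,j-1)$ and zeros elsewhere. The vector $\mathbf{h} = (h(0),\ldots,h(s-1))^T$ and the coefficients $\eta_1,\ldots,\eta_s$ solve
\begin{equation}
\mathbf{h} = \al \Bigl(\frac{\la}{2} M^{(0,s-1)} + \al I\Bigr)^{-1} \sum_{i=1}^s \eta_i\, \mathbf{i}_+(\al,\be_i) \label{eq:h}
\end{equation}
and
\begin{multline}
\bigl(\la I + \al s M^{(s-1,0)}\bigr) \sum_{i=1}^s \eta_i \be_i\, \mathbf{i}_+(\al,\be_i) + \al\bigl(-\La I + sL^T + \la L\bigr)\mathbf{h} \\
= -\be_{s+1}\bigl(\la M^{(0,s-1)} + \al I\bigr)\, \mathbf{i}_-(\al,\be_{s+1}). \label{eq:eta}
\end{multline}
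The matrix inverted in \eqref{eq:h} is triangular with a positive diagonal. In \cite{SAK}, equation \eqref{eq:eta} is displayed with \eqref{eq:h} substituted for $\mathbf{h}$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Server 1}

The columns $x = 0$ and $x = 1$ do not meet $B$. By \eqref{eq:ratio}, \eqref{eq:cycle} and Propositions~\ref{prop:convergence} and~\ref{prop:scaling},
\[
\la_1(n) = \frac{\sum_y g_n(1,y)}{\sum_y g_n(0,y)} \to \frac{\sum_y g(1,y)}{\sum_y g(0,y)} = \al.
\]
This is \eqref{eq:limit1}.

\subsection{Server 2}

For $r \ge 0$ the row $y = r$ does not meet $B$ either. Put $R(r) := \sum_x g(x,r) \in (0,\infty)$. In the same way,
\[
\la_2(sn+r) \to s\frac{R(r+1)}{R(r)}, \qquad R(s) = \al R(0).
\]
This is \eqref{eq:limit2} with $R$ in place of $A$. It remains to show that $A$ is well defined and is a positive multiple of $R$.

\paragraph{A scalar recurrence.}
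Let $f(d) := g(0,d) > 0$ for $d \in \Int$. Proposition~\ref{prop:scaling} gives $g(x,y) = \al^x f(y - sx)$ outside $B$, so that
\begin{equation}
R(r) = \sum_{j \in \Int} \al^{-j} f(r + sj). \label{eq:R}
\end{equation}
Since $\sum_d f(d)$ and $R(0),\ldots,R(s-1)$ are finite,
\begin{equation}
f(-d) = o(1) \quad \text{and} \quad f(d) = o(\al^{d/s}) \qquad \text{as } d \to \infty. \label{eq:decay}
\end{equation}
Fix $d \in \Int$. The state $z = (1,d+s)$ and its four neighbours lie outside $B$, and $nv + z$ is an interior state of $\Nat_0^2$ for large $n$. Divide the balance equation of $\pi$ at $nv+z$ by $\al c_n$ and let $n \to \infty$. The result is
\begin{equation}
\La f(d) = \al f(d-s) + s f(d+1) + \frac{\la}{\al}\, a(d+s) f(d+s) + \la\bigl(1 - a(d-1)\bigr) f(d-1). \label{eq:balance}
\end{equation}
For $d \ge s+1$ this is a recurrence with constant coefficients for $f(1), f(2), \ldots$, and for $d \le -2$ it is one for $f(-1), f(-2), \ldots$. The characteristic polynomials are, respectively,
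\[
P_+(w) = \frac{\la}{\al} w^{2s} + s w^{s+1} - \La w^s + \al, \qquad
P_-(u) = \al u^{s+1} + \la u^2 - \La u + s.
\]

\paragraph{The roots.}
On the circle $|w| = \al^{1/s}$, the term $\La w^s$ of $P_+$ has modulus $\al\La$, and the moduli of the other terms sum to $\al(\la + s\al^{1/s} + 1) < \al\La$. By Rouch\'e's theorem $P_+$ has $s$ zeros $w_1,\ldots,w_s$ inside the circle. They satisfy $0 < |w_i| < \al^{1/s} < \rho$.

These zeros are simple. With $b = w^s/\al$, a multiple zero would satisfy $\La = \la b + sw + 1/b$ and, by differentiation, $\la b + w = 1/b$. It would follow that
\[
\bigl(\La - (s+1)w\bigr)\bigl(\La - (s-1)w\bigr) = 2\la b \cdot \frac{2}{b} = 4\la.
\]
For $|w| < \rho$, however, the left-hand side has modulus greater than $(1+s)(1+s+2\rho) > 4\la$.

Equation \eqref{eq:betaplus} says that $\be \ne 0$ and $\omega(\be)^s = \be$, while $P_+(w) = 0$ says that $w \ne 0$ and $\omega(w^s) = w$. So $w \mapsto w^s$ is a bijection from the zeros of $P_+$ to the roots of \eqref{eq:betaplus}, with inverse $\omega$. Thus \eqref{eq:betaplus} has exactly $s$ distinct roots in $|\be| < \al$, and
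\begin{equation}
\be_i = w_i^s, \qquad i_+(\al,\be_i,r) = w_i^r. \label{eq:plus}
\end{equation}

Since $\al + \la + s < \La$, Rouch\'e's theorem also shows that $P_-$ has exactly one zero $\zeta$ in the unit disc, and that it is simple. It lies in $(0,1)$ because $P_-(0) > 0 > P_-(1)$. The numbers $\psi_\pm(\be)$ are the zeros of $s\psi^2 - (\La - \be)\psi + \la$. Their product is $\la/s$, so \eqref{eq:betaminus} factors as
\[
s^s(\al - \be\psi_+^s)(\al - \be\psi_-^s) = 0.
\]
Substituting $\psi = 1/u$ and $\be = \al u^s$ in the quadratic shows that the roots of \eqref{eq:betaminus} are precisely the numbers $\al u^s$ with $P_-(u) = 0$. The only one in $|\be| < \al$ is $\al\zeta^s$. For this $\be$ the quadratic equals $\be - 1 < 0$ at $\psi = 1$, so $0 < \psi_- < 1 < \psi_+ = 1/\zeta$. Hence $\Psi$ vanishes at $\psi_+$ but not at $\psi_-$, and
\begin{equation}
\be_{s+1} = \al\zeta^s, \qquad i_-(\al,\be_{s+1},r) = \zeta^{-r}. \label{eq:minus}
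\end{equation}

\paragraph{The coefficients.}
A solution of a linear recurrence with constant coefficients that is $o(\theta^d)$ involves only characteristic roots of modulus less than $\theta$. (If a root $w$ occurs, a suitable polynomial in the shift operator turns the solution into $w^d$, which is then $o(\theta^d)$ too.) By \eqref{eq:decay} there are therefore $\kappa > 0$ and $\eta_1,\ldots,\eta_s \in \mathbb{C}$ such that $\varphi := f/\kappa$ satisfies
\begin{equation}
\varphi(d) = \zeta^{-d} \quad (d \le -1), \qquad \varphi(d) = F(d) \quad (d \ge 1), \label{eq:form}
\end{equation}
where $F(d) := \sum_{i=1}^s \eta_i w_i^d$. Put $h(r) := \varphi(r)$ for $0 \le r < s$. We check that \eqref{eq:h} and \eqref{eq:eta} are the equations \eqref{eq:balance} for $\varphi$ at $d = s$ and at $d = 0,\ldots,s-1$, respectively.

Since $P_+(w_i) = 0$, we have $\La F(s) = \al F(0) + sF(s+1) + (\la/\al)F(2s)$. So \eqref{eq:balance} at $d = s$ is equivalent to
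\[
\al h(0) + \frac{\la}{2} h(s-1) = \al F(0).
\]
Together with $h(r) = F(r)$ for $1 \le r < s$, this is \eqref{eq:h}. Next, by \eqref{eq:plus} and \eqref{eq:minus}, row $r$ of \eqref{eq:eta} reads
\begin{multline}
\la\varphi(r+s) + \al s\varphi(r+1) - \al\La\varphi(r) + \al\la\varphi(r-1)\ind{r > 0} \\
= -\al\la\zeta\,\ind{r = 0} - \al^2\zeta^{s-r}. \label{eq:row}
\end{multline}
As $\zeta = \varphi(-1)$ and $\zeta^{s-r} = \varphi(r-s)$, this is $\al$ times \eqref{eq:balance} at $d = r$. Thus $\eta_1,\ldots,\eta_s$ and $\mathbf{h}$ solve \eqref{eq:h}--\eqref{eq:eta}. Inserting \eqref{eq:form} in \eqref{eq:R} gives, for $0 \le r < s$,
\[
\frac{R(r)}{\kappa} = \sum_{i=1}^s \eta_i w_i^r \sum_{j \ge 1} \Bigl(\frac{\be_i}{\al}\Bigr)^j + h(r) + \zeta^{-r} \sum_{j \ge 1} \be_{s+1}^j = A(r).
\]

\paragraph{Uniqueness.}
Finally we show that \eqref{eq:h}--\eqref{eq:eta} has no other solution. Let $\eta_1',\ldots,\eta_s',\mathbf{h}'$ be the difference of two solutions. Define $\chi(d) := 0$ for $d < 0$, $\chi(0) := h'(0)$, and $\chi(d) := \sum_i \eta_i' w_i^d$ for $d \ge 1$. The computation above, with zero on the right-hand side of \eqref{eq:row}, shows that $\chi$ satisfies \eqref{eq:balance} for all $d \ge 0$.

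Write $(\T f)(d)$ for the right-hand side of \eqref{eq:balance}. The coefficients of $\T$ are nonnegative, so $\La|\chi(d)| \le (\T|\chi|)(d)$ for $d \ge 0$. This inequality is trivial for $d < 0$. On the other hand, for every $d$,
\[
\al\rho^{-s} + s\rho + \frac{\la}{\al}\rho^s a(d) + \frac{\la}{\rho}\bigl(1 - a(d)\bigr) = \rho + s\rho + \frac{\la}{\rho} = \La,
\]
and therefore
\[
\sum_{d \in \Int} \rho^{-d} (\T|\chi|)(d) = \La \sum_{d \in \Int} \rho^{-d} |\chi(d)|.
\]
The sums are finite because $|w_i| < \rho$, so each of the inequalities is an equality. In particular $\La|\chi(d)| \ge s|\chi(d+1)|$ for all $d$. Starting from $\chi(-1) = 0$ we get $\chi = 0$. Since the $w_i$ are distinct and nonzero, all $\eta_i'$ vanish, and so does $\mathbf{h}'$. \qed

\section{Proof of Proposition~\ref{prop:tails}}
\label{app:tails}

Fix $k \ge 0$ and $t \ge 0$. By \eqref{eq:order}, both coordinates of $Z_n(t)$ are nonincreasing in $n$. Each of the equalities $Z_n(t) = (-n,n+k+1)$ and $Z_n(t) = (sn+k+1,-sn)$ can therefore hold for at most one $n$. Since $\tau_n \le \tau_1$, it follows that $\sum_n e_n(k) \le \E[\tau_1] < \infty$.

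Let $p_j$ be the equilibrium probability of $j$ jobs in total. For $j = (1+s)n + k$ with $n \ge 1$ and $0 \le k \le s$, equations \eqref{eq:cycle} and \eqref{eq:cut} give
\[
0 < \frac{\rho\, p_j}{p_{j+1}} = 1 - \frac{e_n(k)}{G_n(k+1)}.
\]
As $G_n(k+1) \to G(k+1) > 0$, the subtracted terms are summable over $j$. The product of these ratios thus converges to a positive number, so $\rho^{-j} p_j$ has a limit in $(0,\infty)$. The same then holds for $\al^{-n} c_n = \al^{-n} p_{(1+s)n}/G_n(0)$. The proposition follows because $\pi_1(n)/c_n \to \sum_y g(0,y)$ and $\pi_2(sn+r)/c_n \to R(r) = \kappa A(r)$. \qed

\end{document}
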